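\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb, amsmath, amsthm}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}

\title{Representation of penalized maximum likelihood estimators for point processes with a non-linear link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansen's representer theorem places the penalized maximum likelihood estimator of a filter function in a Sobolev space of order $m$ in an explicit finite dimensional space, provided that the intensity of the point process is an affine function of the filter. We extend the theorem to non-linear links. For every convex, log-concave link with a locally Lipschitz derivative, and every integrator of finite variation, adding $n$ recursively computed functions brings the space within $C^{n+1}(n!)^{-2m}$ of the estimator. The underlying bound is explicit, holds for all $n$ and vanishes for affine links. The exponent $2m$ is optimal. A version without convexity contains the exact representations for affine and quadratic links as special cases. We also treat the positive part link, and we correct the affine theorem when the positivity constraint is active.
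\end{abstract}

\section{Introduction}

This paper is about the number of functions needed to represent a penalized maximum likelihood estimator in a point process model. The intensity is a fixed function $\phi$, the link, of a linear filter of an observed process, and the unknown filter function belongs to a Sobolev space. The model class includes the non-linear Hawkes processes, \cite{Bremaud}, and standard models of neuronal activity, \cite{Paninski}. Non-linear links are used because they allow for inhibition while keeping the intensity positive.

The likelihood contains a time integral, so the representer theorem for smoothing splines, \cite{Wahba}, does not apply directly. Hansen, \cite{Hansen}, observed that the integral is a single linear functional when $\phi$ is affine, and obtained an explicit finite dimensional space $V_0$ for the estimator. For other links he proposed to enlarge the space by one gradient function at a time. He proved, without a rate, that the gradients tend to zero when $\phi$ is positive and $C^2$. His later paper \cite{Hansen2} uses time discretization. Flaxman et al., \cite{Flaxman}, found an exact representation for Poisson processes with a quadratic link by passing to an equivalent kernel, and Kim and Iwata, \cite{Kim}, found one for least squares estimation of linear Hawkes processes. For the positive part link, Bonnet and Sangnier, \cite{Bonnet}, prove a representer theorem for a surrogate likelihood and then work in the analogue of $V_0$. They give first order bounds on the errors from Riemann sums and from smoothing of the link, but these bounds do not cover the restriction to $V_0$. In \cite{ELM} the same link is fitted in a fixed space of random features.

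We show two main results. The first concerns convex, log-concave links with a locally Lipschitz derivative. It bounds the distance from the estimator to $V_0$ enlarged by $n$ gradient functions. The bound is zero for an affine link, and for Hawkes processes it is at most $C^{n+1}(n!)^{-2m}$, where $m$ is the Sobolev order. Accuracy $\epsilon$ therefore requires only about $\log(1/\epsilon)/(2m\log\log(1/\epsilon))$ functions beyond those of the affine case, and an example shows that the constant $2m$ cannot be improved. The second result drops convexity. It gives an exact finite dimensional parametrization of all stationary points together with expansions that converge at the same rate. The expansions terminate at once for affine and for quadratic links. In addition we obtain rates for the positive part link, and we show that the affine theorem needs an extra term when the fitted intensity reaches zero.

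For linear equations, superlinear convergence of Krylov methods under compact perturbations of the identity is classical, \cite{Winther}, and so are bounds by products of singular values, \cite{Moret}. For non-quadratic convex functions, minimization over the span of past gradients has been studied in the worst case, \cite{Drori}, and local quadratic convergence over blocks of steps is known when the Hessian is Lipschitz and is a low rank perturbation of a multiple of the identity, \cite{Kuruzov}. The new ingredient here is Lemma \ref{lem:key}, a product bound for non-quadratic objectives that holds from the first step and needs no second derivative. Its use of volumes is borrowed from the analysis of greedy algorithms, \cite{DeVore}, \cite{LiSiegel}.

\section{Setup}

We work in the setting of Section 3.1 in \cite{Hansen}. Fix a window $[0,t]$, event times $\tau_1,\ldots,\tau_{N_t}\in(0,t]$ and a c\`adl\`ag path $(Z_s)_{0\le s\le t}$, normalized so that $Z_{0-}=Z_0=0$. For $m\ge1$ let $H=W^{m,2}$ be the Sobolev space on $[0,t]$ with any inner product $\langle\cdot,\cdot\rangle$ that gives its usual topology. The norm is $\|\cdot\|$, the reproducing kernel is $R$, and $\|\cdot\|_2$ is the norm on $L_2=L_2([0,t])$. The linear filter is defined pathwise by
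\begin{equation}\label{eq:X}
X_sg=\int_0^{s-}g(s-u)\dd Z_u=g(0)Z_{s-}+\int_0^sZ_u\,g'(s-u)\dd u .
\end{equation}
By Corollaries 6.3 and 6.6 in \cite{Hansen}, $\sup_s\|X_s\|<\infty$ and $s\mapsto X_sg$ is left continuous. Thus $X_sg=\langle\eta_s,g\rangle$ with
$$\eta_s(r)=\int_0^{s-}R(s-u,r)\dd Z_u,$$
and $X:H\to L_2$ is a bounded operator with adjoint $X^*y=\int_0^ty(s)\eta_s\dd s$.

Let $\phi:D\to[0,\infty)$ be continuous on a closed interval $D\subseteq\mathbb R$, and let $\Theta(D)$ be the set of $g\in H$ with $X_sg\in D$ for all $s$. Fix $\gamma_1,\ldots,\gamma_l\in H$, where $l=0$ is allowed, and let $P$ be the orthogonal projection onto $\spn\{\gamma_1,\ldots,\gamma_l\}^\perp$. For $\lambda>0$ an estimator is a minimizer over $\Theta(D)$ of
$$\Lambda(g)=\int_0^t\phi(X_sg)\dd s-\sum_{i=1}^{N_t}\log\phi(X_{\tau_i}g)+\lambda\|Pg\|^2\in(-\infty,\infty].$$
The space in Hansen's representer theorem, Theorem 3.3 in \cite{Hansen}, is
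$$V_0=\spn\{\gamma_1,\ldots,\gamma_l,\ \eta_{\tau_1},\ldots,\eta_{\tau_{N_t}},\ X^*1\}.$$
It is written there with $P\eta_{\tau_i}$ and $PX^*1$, which gives the same span.

If $\phi$ is $C^1$, $g\in\Theta(D)$ and $\Lambda(g)<\infty$ we put
\begin{equation}\label{eq:grad}
\nabla\Lambda(g)=X^*\phi'(Xg)-\sum_{i=1}^{N_t}\frac{\phi'(X_{\tau_i}g)}{\phi(X_{\tau_i}g)}\eta_{\tau_i}+2\lambda Pg,
\end{equation}
and we call $g$ \emph{stationary} if $\nabla\Lambda(g)=0$. In the interior of $\Theta(D)$ this is the gradient, see Proposition 3.6 in \cite{Hansen}, so interior local minimizers are stationary. Note that
\begin{equation}\label{eq:mod}
\nabla\Lambda(g)-X^*\phi'(Xg)-2\lambda g\in V_0 .
\end{equation}

For the algorithmic results we use a boundedness condition, as in Theorem 3.8 in \cite{Hansen}.
\begin{itemize}
\item[(B)] There is $g^0\in V_0\cap\Theta(D)$ with $\Lambda(g^0)<\infty$ such that $\mathcal S=\{g\in\Theta(D)\mid\Lambda(g)\le\Lambda(g^0)\}$ is bounded.
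\end{itemize}
If $l=0$ and $\phi$ is log-concave with $\phi(0)>0$ then (B) holds, because $-\log\phi$ has an affine minorant. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data and the model, but not on running indices.

\section{Results}

The bounds are stated in terms of the eigenvalues $\mu_1\ge\mu_2\ge\ldots\ge0$ of $X^*X$, so we first record how fast these decay. The proofs are collected in Section \ref{sec:proofs}.

\begin{prop}\label{prop:eig}
The operator $X$ is compact, and
\begin{enumerate}
\item $\mu_j=O(j^{-2m})$ if $Z$ has finite variation,
\item $\mu_j=O(j^{-2m}\log^2(j+1))$ almost surely if $Z$ is a semimartingale,
\item $\mu_j=O(j^{-(2m-1)})$ for every c\`adl\`ag path $Z$.
\end{enumerate}
\end{prop}

For a compact interval $I$ of length $|I|$, for $\kappa\ge0$ and for $n\ge0$ define
\begin{equation}\label{eq:B}
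B_n(\kappa)=\frac{\kappa|I|\sqrt{t\mu_1}}{4\lambda}\ \prod_{j=1}^n\frac{\kappa\,\mu_{\lceil j/2\rceil}}{4\lambda}.
\end{equation}

\begin{cor}\label{cor:rate}
If $Z$ has finite variation then $B_n(\kappa)\le C^{n+1}(n!)^{-2m}$, and as $\epsilon\to0$ the smallest $n$ with $B_n(\kappa)\le\epsilon$ satisfies
\begin{equation}\label{eq:dim}
n\le\frac{1+o(1)}{2m}\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.
\end{equation}
For a semimartingale (\ref{eq:dim}) holds almost surely. For an arbitrary c\`adl\`ag path both bounds hold with $2m-1$ in place of $2m$.
\end{cor}

\subsection{Convex likelihoods}

The additional basis functions come from the following version of Algorithm 3.7 in \cite{Hansen}. It differs from the original in that the $\gamma_i$ are included in the spaces, and that exact minimization replaces the Wolfe and angle conditions.

\begin{alg}\label{alg}
Set $h=0$.
\begin{enumerate}
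\item Let $\hat g_h$ be a minimizer of $\Lambda$ over $V_h\cap\Theta(D)$.
\item Compute $f_h=X^*\phi'(X\hat g_h)=\int_0^t\phi'(X_s\hat g_h)\,\eta_s\dd s$.
\item Put $V_{h+1}=V_h+\spn\{f_h\}$, increase $h$ by one and return to 1.
\end{enumerate}
If $f_h\in V_h$ the algorithm stops, and all sequences are continued as constants.
\end{alg}

Under (B) the minimizers $\hat g_h$ exist and belong to $\mathcal S$. We can now state the first main theorem.

\begin{thm}\label{thm:1}
Let $\phi:\mathbb R\to[0,\infty)$ be convex and log-concave with a locally Lipschitz derivative, and assume (B). Let $I$ be a compact interval containing $X_sg$ for all $s\in[0,t]$ and $g\in\mathcal S$, and let $\kappa$ be a Lipschitz constant of $\phi'$ on $I$. Then $\Lambda$ has a minimizer, and every minimizer $\hat g$ satisfies
$$\dist\big(\hat g,\ V_0+\spn\{f_0,\ldots,f_{n-1}\}\big)\le\|P(\hat g-\hat g_n)\|\le B_n(\kappa)$$
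for all $n\ge0$. Moreover,
$$\|\nabla\Lambda(\hat g_n)\|\le2\lambda B_n(\kappa),\qquad\Lambda(\hat g_n)-\Lambda(\hat g)\le\lambda B_n(\kappa)^2 .$$
If $\phi$ is strongly convex on $I$ then also $\|\hat g-\hat g_n\|\le CB_n(\kappa)$.
\end{thm}

The theorem applies to $e^x$ and $\log(1+e^x)$. It also applies, with $\kappa=1$, to the link used in \cite{Hansen2}, which is $e^x$ for $x\le0$ and $1+x$ for $x>0$. That link is not $C^2$ and is not covered by the convergence theorem in \cite{Hansen}. The algorithm does not use $\kappa$, $I$ or the eigenvalues. We show in Section \ref{sec:example} that the rate is optimal.

\subsection{General links}

Without convexity there may be many stationary points, and we represent all of them. Let $\phi$ be $C^1$, let $I\subseteq D$ be a compact interval and let $a\le b$ be real numbers with
\begin{equation}\label{eq:ab}
a\le\frac{\phi'(x)-\phi'(x')}{x-x'}\le b\qquad\text{for distinct }x,x'\in I .
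\end{equation}
We move the quadratic term $ax^2/2$ from the link to the inner product, which is the equivalent kernel device of \cite{Flaxman}. Let $\psi$ be the $C^1$ function on $\mathbb R$ that equals $\phi(x)-ax^2/2$ on $I$ and continues along its tangents outside $I$. It is convex, and $\psi'$ has Lipschitz constant $b-a$. Let $e_j$ be orthonormal eigenvectors of $X^*X$ for the eigenvalues $\mu_j$, and let $k$ be the number of $j$ with $a\mu_j<-\lambda$. Thus $k$ is finite, and $k=0$ if $a\ge0$. Put
$$Ag=g+\frac a{2\lambda}\sum_{j>k}\mu_j\langle g,e_j\rangle e_j,\qquad E=V_0+\spn\{e_1,\ldots,e_k\}.$$
Then $\langle Ag,g\rangle\ge\|g\|^2/2$, the space $U_0=A^{-1}E$ has dimension at most $l+1+N_t+k$, and
$$\Psi(g)=\int_0^t\psi(X_sg)\dd s+\lambda\langle Ag,g\rangle$$
is strongly convex. For $p\in U_0$ set $G_0(p)=p$. Recursively, set
$$U_{h+1}=U_h+\spn\{A^{-1}X^*\psi'(XG_h(p))\}$$
and let $G_{h+1}(p)$ be the minimizer of $\Psi$ over $U_{h+1}\cap(p+E^\perp)$.

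\begin{thm}\label{thm:2}
Assume (\ref{eq:ab}). The limit $G(p)=\lim_nG_n(p)$ exists for all $p\in U_0$, and
$$\sup_{p\in U_0}\|G(p)-G_n(p)\|\le B_n\big(2(b-a)\big)\qquad\text{for all }n\ge0.$$
Every stationary point $\hat g$ of $\Lambda$ with $X_s\hat g\in I$ for all $s$ equals $G(p)$ for exactly one $p\in U_0$.
\end{thm}

\begin{rem}
Condition (B) is not needed, and if $\phi'$ is locally Lipschitz then every stationary point is covered by some $I$. For an affine link we take $a=b=0$. Then $U_0=V_0$ and $G(p)=p$, which is Hansen's theorem for interior minimizers. For $\phi(x)=x^2$ we take $a=b=2$ and get $\hat g\in A^{-1}V_0$, the representation by an equivalent kernel as in \cite{Flaxman}. For any convex link we may take $a=0$, and the estimator is then determined by the same $l+1+N_t$ coordinates as in the affine case. The existence of $G$ is an instance of the Lyapunov--Schmidt reduction, see e.g.\ \cite{Amann}. What is new is the expansion and its rate.
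\end{rem}

In the non-convex case $p$ still has to be found by a finite dimensional, non-convex minimization. For Algorithm \ref{alg} itself we have the following rates.

\begin{prop}\label{prop:nonconvex}
Let $Z$ have finite variation, let $\phi:\mathbb R\to(0,\infty)$ be $C^1$ and assume (B). Then $\min_{h<n}\|\nabla\Lambda(\hat g_h)\|=O(n^{-m})$. If, in addition, $\phi''$ exists and is locally H\"older continuous, and $\hat g_h$ converges in norm to a point $\hat g$ where the Hessian of $\Lambda$ is invertible, then $\|\hat g-\hat g_n\|\le C^{n+1}(n!)^{-2m}$.
\end{prop}

\subsection{The positive part link and active constraints}

Take $\phi(x)=(x+d)_+$ on $D=\mathbb R$. The function $\Lambda$ is convex and is continuous where it is finite. By subdifferential calculus, \cite{BC}, optimality of $\hat g_h$ in $V_h$ means that there is $y_h\in L_2$ with $y_h(s)\in\partial\phi(X_s\hat g_h)\subseteq[0,1]$ a.e.\ such that the subgradient
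\begin{equation}\label{eq:sub}
r_h=X^*y_h-\sum_{i=1}^{N_t}\frac{\eta_{\tau_i}}{d+X_{\tau_i}\hat g_h}+2\lambda P\hat g_h
\end{equation}
is orthogonal to $V_h$. We run Algorithm \ref{alg} with $f_h=X^*y_h$.

\begin{prop}\label{prop:relu}
Let $\phi(x)=(x+d)_+$, assume (B) and let $\hat g$ be a minimizer. For $n\ge1$,
$$\lambda\|P(\hat g-\hat g_n)\|^2\le\Lambda(\hat g_n)-\Lambda(\hat g)\le\frac t{16\lambda}(\mu_1\cdots\mu_n)^{1/n},$$
which is $O(n^{-2m})$ if $Z$ has finite variation. Suppose, moreover, that $Z$ is a counting process, that $Pv=0$ and $X_{\tau_1}v=\ldots=X_{\tau_{N_t}}v=0$ imply $v=0$, and that
\begin{equation}\label{eq:trans}
|d+X_s\hat g|\ge c\dist(s,T)\qquad\text{for all }s\in[0,t]
\end{equation}
for some finite, non-empty $T\subseteq[0,t]$. Then $\|\hat g-\hat g_n\|\le C\exp(-\theta^n)$ for some $\theta>1$.
\end{prop}

Condition (\ref{eq:trans}) is a form of the condition of finitely many simple roots in Proposition 3.2 in \cite{Hansen}. In this case $O(\log\log(1/\epsilon))$ additional functions give accuracy $\epsilon$.

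Theorem 3.3 in \cite{Hansen} is stated for all minimizers over $\Theta([-d,\infty))$. Its proof projects a minimizer onto $V_0$, but the projection need not satisfy the constraint. Section \ref{sec:example} shows that the conclusion can then fail. The next result covers the boundary case. Let $K$ be the closed convex hull of $\{\eta_s\mid s\in[0,t]\}$.

\begin{prop}\label{prop:constraint}
Let $\phi(x)=x+d$ on $D=[-d,\infty)$ with $d>0$. If $g$ minimizes $\Lambda$ over $V\cap\Theta(D)$ for a closed subspace $V$, there are $\zeta\in K$ and $\nu\in[0,t+N_t/d]$ with
\begin{equation}\label{eq:kkt}
\nabla\Lambda(g)-\nu\zeta\perp V,\qquad\nu(\langle\zeta,g\rangle+d)=0 .
\end{equation}
In particular, a minimizer $\hat g$ over $\Theta(D)$ belongs to $V_0+\nu\zeta/(2\lambda)$, where $\nu=0$ if $\inf_sX_s\hat g>-d$. If $Z$ has finite variation, (B) holds and Algorithm \ref{alg} is run with $f_h=\nu_h\zeta_h$, given by (\ref{eq:kkt}) for $V=V_h$, then $\Lambda(\hat g_n)-\Lambda(\hat g)=O(n^{-(2m-1)})$.
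\end{prop}

\subsection{Multivariate and additive models}

The proofs of Theorems \ref{thm:1} and \ref{thm:2} use only that $H$ is a Hilbert space, that the functionals $X_s$ are uniformly bounded with $s\mapsto X_sg$ left continuous, and that $X$ is compact. Both theorems therefore hold for a sum of finitely many filters and a baseline parameter, with a quadratic penalty on the product space. The operator $X$ is then a finite sum of operators of the type above and one of rank one, so the orders in Proposition \ref{prop:eig} are unchanged. For a multivariate point process with separate parameters and penalties for each coordinate, the theorems apply to one coordinate at a time.

If $Z$ is a counting process, $H$ can be any reproducing kernel Hilbert space on $[0,t]$ with a continuous kernel. Since $\|Xg\|_2\le Z_t\|g\|_2$, the eigenvalue $\mu_j$ is at most $Z_t^2$ times the $j$'th Mercer eigenvalue of the kernel. If these decay at least exponentially, as they do for the Gaussian kernel, then (\ref{eq:B}) gives $B_n(\kappa)\le Ce^{-cn^2}$.

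\section{Example}\label{sec:example}

Let $Z$ have a single jump, of size one, at $s_0\in(0,t)$. Then $X_sg=g(s-s_0)1(s>s_0)$, and the model is an inhomogeneous Poisson process. We use the inner product
$$\langle f,g\rangle=\sum_{j=0}^{m-1}f^{(j)}(0)g^{(j)}(0)+\int_0^tf^{(m)}(r)g^{(m)}(r)\dd r .$$
Pairing with smooth functions of compact support shows that
\begin{equation}\label{eq:ode}
(-1)^m(X^*y)^{(2m)}(r)=y(s_0+r)\qquad\text{on }(0,t-s_0),
\end{equation}
and that $\eta_{\tau_i}$ is a polynomial of degree less than $2m$ on any interval that avoids $\tau_i-s_0$.

We first show that the factorial rate cannot be improved, even if the gradient functions are computed along a different approximating sequence.

\begin{prop}\label{prop:lower}
In this model let $l=0$ and $\phi(x)=(1+x)_+^2$, and suppose that there is an event after $s_0$. Let $\lambda>0$ and $m\ge1$ be arbitrary, and let $\hat g$ be the minimizer. Suppose that $g_h\in V_h$, that $V_{h+1}=V_h+\spn\{X^*\phi'(Xg_h)\}$ and that $g_h\to\hat g$ uniformly. Then
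$$\dist(\hat g,V_n)\ge c^{n+1}(n!)^{-2m}\qquad\text{for all }n\ge0 .$$
\end{prop}

This link satisfies the assumptions of Theorem \ref{thm:1}. For Algorithm \ref{alg} we thus have
$$\log\|\hat g-\hat g_n\|=-2mn\log n+O(n),$$
and the number of steps needed for accuracy $\epsilon$ is asymptotically equal to the right hand side of (\ref{eq:dim}).

Next we show that the extra term in Proposition \ref{prop:constraint} is needed. Take $m=1$, $l=1$, $\gamma_1=1$, $\lambda=1/2$, $t=5$, $s_0=1$, a single event $\tau_1=3$, and $\phi(x)=x+1$ on $[-1,\infty)$. With $u=1+g$ the problem is to minimize the convex function
$$\int_0^4u(r)\dd r-\log u(2)+\frac12\int_0^5u'(r)^2\dd r$$
subject to $u\ge0$ on $[0,4]$. Let $\hat u(r)=\frac12(1-|r-2|)_+^2$. Integration by parts gives $\int_0^5\hat u'v'=2v(2)-\int_1^3v$, so the derivative at $\hat u$ in the direction $v$ is $\int_0^1v+\int_3^4v$. This is non-negative whenever $\hat u+v$ is feasible, and $\hat g=\hat u-1$ is therefore a minimizer. All elements of $V_0$ are polynomials on $(0,2)$, but $\hat g$ is not. Hence $\hat g\notin V_0$.

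\section{Discussion}

The affine link is the case $\kappa=0$ of a bound that holds for all links with a locally Lipschitz derivative. Formula (\ref{eq:B}) also shows when the fast decay begins: its factors are below one once $j$ exceeds twice the number of eigenvalues that are at least $4\lambda/\kappa$. Unlike $V_0$, the additional functions depend on $\lambda$ and $\phi$.

The results are for fixed data, and they count basis functions. We have taken the integrals $f_h$ and the finite dimensional minimizations to be exact, so quadrature and rounding errors are not included. Proposition \ref{prop:lower} shows optimality over the class of links in Theorem \ref{thm:1}, for spaces built from gradient functions. It does not give a lower bound for each individual link. We do not claim that the exponent for general c\`adl\`ag paths, or the rates in Propositions \ref{prop:relu} and \ref{prop:constraint}, are optimal.

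\section{Proofs}\label{sec:proofs}

For a bounded operator $L$ between Hilbert spaces let $\sigma_j(L)$ be its distance in operator norm to the operators of rank less than $j$. For compact $L$ these are the singular values, so $\sigma_j(X)^2=\sigma_j(X^*)^2=\mu_j$. We use the standard inequalities
$$\sigma_{i+j-1}(L+L')\le\sigma_i(L)+\sigma_j(L'),\quad\sigma_{i+j-1}(LL')\le\sigma_i(L)\sigma_j(L'),\quad\sigma_j(L)\le j^{-1/2}\|L\|_{\mathrm{HS}},$$
see Chapter II in \cite{GK}. For $q\ge0$ the embedding $W^{q,2}\hookrightarrow L_2$ has $\sigma_j=O(j^{-q})$, by piecewise polynomial approximation.

\begin{proof}[Proof of Proposition \ref{prop:eig}]
If $Z$ has finite variation, $Xg$ is the convolution of $g$ with a finite signed measure. Hence $\|Xg\|_2\le C\|g\|_2$, and the min-max principle gives the first claim.

In general, (\ref{eq:X}) writes $X$ as an operator of rank at most one plus $LL'$, where $L'g=g'$ and $L$ is convolution with $Z$ on $L_2$. We have $\sigma_j(L')=O(j^{-(m-1)})$, and $L$ is Hilbert--Schmidt because $Z$ is bounded. Thus $\sigma_{2j}(X)=O(j^{-m+1/2})$, which proves compactness and the third claim.

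A semimartingale is the sum of a process of finite variation and a locally square integrable martingale, \cite{Protter}. Since $X$ is linear in $Z$, we may assume after stopping that $Z$ is a square integrable martingale. Let $(v_j)$ be an orthonormal basis of $H$ consisting of singular vectors of the embedding into $L_2$, so that $\|v_j\|_2\le Cj^{-m}$. For each $s$, $X_sv_j$ agrees almost surely with the It\^o integral, and the It\^o isometry gives
$$\mathbb E\|Xv_j\|_2^2\le\|v_j\|_2^2\,\mathbb E[Z]_t\le Cj^{-2m}.$$
It follows that $\sum_jj^{2m-1}\log^{-2}(j+1)\|Xv_j\|_2^2<\infty$ almost surely. The weights are eventually increasing, so $\sum_{i\ge j}\|Xv_i\|_2^2=O(j^{1-2m}\log^2(j+1))$. This sum is the squared Hilbert--Schmidt norm of the difference between $X$ and an operator of rank less than $j$. Hence $\mu_{2j-1}=O(j^{-2m}\log^2(j+1))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
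Insert Proposition \ref{prop:eig} in (\ref{eq:B}) and use $\prod_{j\le n}\lceil j/2\rceil\ge2^{-n}n!$. This gives the factorial bounds, and in the first two cases $\log B_n(\kappa)\le-2mn\log n+O(n\log\log n)$, from which (\ref{eq:dim}) follows. The third case is the same with $2m-1$.
\end{proof}

For vectors in a Hilbert space put
$$\vol(v_1,\ldots,v_n)=\det(\langle v_i,v_j\rangle)^{1/2}=\prod_{i=1}^n\dist(v_i,\spn\{v_1,\ldots,v_{i-1}\}).$$
The volume is symmetric, and it is a continuous seminorm in each argument. If $L$ is compact then
\begin{equation}\label{eq:horn}
\vol(Lv_1,\ldots,Lv_n)\le\sigma_1(L)\cdots\sigma_n(L)\vol(v_1,\ldots,v_n).
\end{equation}
This is Horn's inequality, \cite{GK}. It holds because $L$ scales volumes in an $n$-dimensional subspace by the product of the singular values of its restriction. Consequently, if $v_1,\ldots,v_n\in L_2$ and $W_i$ is a subspace containing $X^*v_1,\ldots,X^*v_{i-1}$, then
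\begin{equation}\label{eq:prod}
\prod_{i=1}^n\dist(X^*v_i,W_i)^2\le\prod_{i=1}^n\mu_i\|v_i\|_2^2 .
\end{equation}

Both main theorems rest on the next lemma. In it $H$ may be any Hilbert space, $X:H\to L_2$ any compact operator and $V_0$ any finite dimensional subspace.

\begin{lem}\label{lem:key}
Let $\kappa,\lambda>0$. For $h\ge0$ let $y_h\in L_2$, $V_{h+1}=V_h+\spn\{X^*y_h\}$, $g_h\in V_h$ and $r_h\in V_h^\perp$, and let $Q_h$ be the orthogonal projection onto $V_h^\perp$. Assume that for all $h$
\begin{gather}
r_h-X^*y_h-2\lambda g_h\in V_0,\label{eq:k1}\\
\langle r_{h+1}-r_h,g_{h+1}-g_h\rangle\ge\kappa^{-1}\|y_{h+1}-y_h\|_2^2+2\lambda\|Q_h(g_{h+1}-g_h)\|^2.\label{eq:k2}
\end{gather}
Then $r_h=Q_hX^*y_h$, and for all $n\ge0$
$$\|r_n\|\le\|r_0\|\prod_{j=1}^n\frac{\kappa\,\mu_{\lceil j/2\rceil}}{4\lambda}.$$
\end{lem}

\begin{proof}
Applying $Q_h$ to (\ref{eq:k1}) gives $r_h=Q_hX^*y_h$, so $V_{h+1}=V_h\oplus\spn\{r_h\}$. Write $\rho_h=\|r_h\|$. If $\rho_h=0$ the left hand side of (\ref{eq:k2}) vanishes, whence $y_{h+1}=y_h$ and $\rho_{h+1}=0$. We may thus assume that $\rho_0,\ldots,\rho_n>0$.

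Fix $h<n$, and put $u=r_h/\rho_h$ and $z_h=y_{h+1}-y_h$. As $g_{h+1}-g_h\in V_{h+1}$, we have $Q_h(g_{h+1}-g_h)=-\beta u$ for a real $\beta$. Let $\alpha=\rho_h-2\lambda\beta$. Subtracting (\ref{eq:k1}) for $h$ and $h+1$ and applying $Q_h$ gives
\begin{equation}\label{eq:two}
Q_hX^*z_h=r_{h+1}-\alpha u .
\end{equation}
The two terms are orthogonal, and in particular $z_h\ne0$. Since $r_{h+1}\perp V_{h+1}$, the left hand side of (\ref{eq:k2}) equals $\rho_h\beta$. Therefore
$$\kappa^{-1}\|z_h\|_2^2\le\rho_h\beta-2\lambda\beta^2=\alpha\beta=\frac{\alpha(\rho_h-\alpha)}{2\lambda}\le\frac{\alpha\rho_h}{2\lambda}.$$
This is a lower bound on $\alpha$, and with (\ref{eq:two}) it yields
$$\|Q_hX^*z_h\|^2=\rho_{h+1}^2+\alpha^2\ge2\rho_{h+1}\alpha\ge\frac{4\lambda}\kappa\,\frac{\rho_{h+1}}{\rho_h}\,\|z_h\|_2^2 .$$
In terms of the unit vector $v_h=z_h/\|z_h\|_2$ we have shown that
\begin{equation}\label{eq:step}
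\frac{\rho_{h+1}}{\rho_h}\le\frac\kappa{4\lambda}\dist(X^*v_h,V_h)^2 .
\end{equation}

Now $X^*v_h\in V_{h+2}$, so $V_h$ contains $X^*v_{h-2},X^*v_{h-4},\ldots$. We can therefore apply (\ref{eq:prod}) separately to the $\lceil n/2\rceil$ even and the $\lfloor n/2\rfloor$ odd indices $h<n$, and get
$$\prod_{h=0}^{n-1}\dist(X^*v_h,V_h)^2\le\prod_{i=1}^{\lceil n/2\rceil}\mu_i\prod_{i=1}^{\lfloor n/2\rfloor}\mu_i=\prod_{j=1}^n\mu_{\lceil j/2\rceil}.$$
Multiplying the inequalities (\ref{eq:step}) completes the proof.
\end{proof}

We need two elementary facts about convexity. If $\chi$ is non-decreasing with Lipschitz constant $\kappa$ then
\begin{equation}\label{eq:coco}
(\chi(x)-\chi(x'))^2\le\kappa\,(\chi(x)-\chi(x'))(x-x').
\end{equation}
Next, put $\Lambda=\infty$ outside $\Theta(D)$. If $\Lambda-\lambda\|P\cdot\|^2$ is convex and $r\perp V_0$ is a subgradient of $\Lambda$ at $g$, then $Pr=r$, and for all $g'\in H$
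\begin{equation}\label{eq:gap}
\Lambda(g')\ge\Lambda(g)+\langle r,P(g'-g)\rangle+\lambda\|P(g'-g)\|^2\ge\Lambda(g)-\frac{\|r\|^2}{4\lambda}.
\end{equation}
In the next two proofs we assume $\kappa>0$. The case $\kappa=0$ follows by using an arbitrary positive Lipschitz constant and letting it tend to zero.

\begin{proof}[Proof of Theorem \ref{thm:1}]
The function $\Lambda$ is convex and lower semicontinuous and $\mathcal S$ is bounded, so a minimizer $\hat g$ exists. It is stationary and belongs to $\mathcal S$. By log-concavity $-\phi'/\phi$ is non-decreasing on $\{\phi>0\}$. For $g,g'\in\mathcal S$, formula (\ref{eq:grad}) therefore gives
\begin{equation}\label{eq:mono}
\langle\nabla\Lambda(g)-\nabla\Lambda(g'),g-g'\rangle\ge\int_0^t\big(\phi'(X_sg)-\phi'(X_sg')\big)X_s(g-g')\dd s+2\lambda\|P(g-g')\|^2 .
\end{equation}
We apply Lemma \ref{lem:key} with $g_h=\hat g_h$, $y_h=\phi'(X\hat g_h)$ and $r_h=\nabla\Lambda(\hat g_h)$. Optimality gives $r_h\perp V_h$, and (\ref{eq:k1}) is (\ref{eq:mod}). Since $V_h$ contains the $\gamma_i$, we have $Q_h=Q_hP$, so (\ref{eq:k2}) follows from (\ref{eq:mono}) and (\ref{eq:coco}). If $x_0$ is the midpoint of $I$ then, as $X^*1\in V_0$,
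\begin{equation}\label{eq:r0}
\|r_0\|=\|Q_0X^*(y_0-\phi'(x_0))\|\le\tfrac12\kappa|I|\sqrt{t\mu_1}.
\end{equation}
The lemma now gives $\|r_n\|\le2\lambda B_n(\kappa)$, and (\ref{eq:gap}) gives the bound on $\Lambda(\hat g_n)-\Lambda(\hat g)$.

Let $v=\hat g_n-\hat g$. By (\ref{eq:mono}), $2\lambda\|Pv\|^2\le\langle r_n,v\rangle=\langle r_n,Pv\rangle$, so $\|Pv\|\le B_n(\kappa)$. Moreover, $\hat g+Pv=\hat g_n-(v-Pv)\in V_n$, which gives the bound on the distance.

If $\phi$ is strongly convex on $I$, (\ref{eq:mono}) gives $c(\|Xv\|_2^2+\|Pv\|^2)\le\|r_n\|\,\|v\|$. The operator $X$ is injective on the finite dimensional kernel of $P$. Indeed, if $P\gamma=0$ and $X\gamma=0$ then $X_s\gamma=0$ for all $s$ by left continuity, so $\Lambda$ is constant in the direction $\gamma$, and (B) forces $\gamma=0$. Hence $(\|X\cdot\|_2^2+\|P\cdot\|^2)^{1/2}$ is an equivalent norm on $H$, and $\|v\|\le C\|r_n\|$.
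\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $\kappa=b-a$ and equip $H$ with the inner product $\langle f,g\rangle_A=\langle Af,g\rangle$, for which $\|g\|\le\sqrt2\|g\|_A$. The $A$-orthogonal complement of $U_0$ is $E^\perp$, where $\perp$ refers to the original inner product. The adjoint of $X$ becomes $X^\dagger=A^{-1}X^*$, and by the min-max principle the $j$'th eigenvalue of $X^\dagger X$ is at most $2\mu_j$. The $A$-gradient of $\Psi$ at $g$ is $X^\dagger\psi'(Xg)+2\lambda g$. Let $r(g)$ be its $A$-orthogonal projection onto $E^\perp$. If $g-g'\in E^\perp$ then by (\ref{eq:coco})
\begin{equation}\label{eq:monoA}
\langle r(g)-r(g'),g-g'\rangle_A\ge\kappa^{-1}\|\psi'(Xg)-\psi'(Xg')\|_2^2+2\lambda\|g-g'\|_A^2 .
\end{equation}
Define $G(p)$ as the minimizer of $\Psi$ over $p+E^\perp$. It is the unique zero of $r$ in that set.

We apply Lemma \ref{lem:key} in the new inner product to the spaces $U_h$, with $g_h=G_h(p)$, $y_h=\psi'(Xg_h)$ and $r_h=r(g_h)$. The vector $r_h$ is $A$-orthogonal to $U_0$ by definition and to $U_h\cap E^\perp$ by optimality, hence to $U_h$. Condition (\ref{eq:k1}) holds by the definition of $r$, and (\ref{eq:k2}) follows from (\ref{eq:monoA}). All values of $\psi'$ are within $\kappa|I|/2$ of its value at the midpoint of $I$, and $X^\dagger1\in U_0$. As in (\ref{eq:r0}) we get $\|r_0\|_A\le\frac12\kappa|I|\sqrt{2t\mu_1}$ for every $p$. By (\ref{eq:monoA}) and the lemma,
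$$\|G_n(p)-G(p)\|\le\frac{\sqrt2}{2\lambda}\|r_n\|_A\le\frac{2\kappa|I|\sqrt{t\mu_1}}{4\lambda}\prod_{j=1}^n\frac{2\kappa\,\mu_{\lceil j/2\rceil}}{4\lambda}=B_n(2\kappa).$$

Let $\hat g$ be stationary with $X_s\hat g\in I$ for all $s$. By (\ref{eq:mod}), $X^*\psi'(X\hat g)+aX^*X\hat g+2\lambda\hat g\in V_0$. The sum of the last two terms differs from $2\lambda A\hat g$ by an element of $\spn\{e_1,\ldots,e_k\}$. Hence $X^\dagger\psi'(X\hat g)+2\lambda\hat g\in U_0$, that is, $r(\hat g)=0$. Since $H=U_0\oplus E^\perp$, there is exactly one $p\in U_0$ with $\hat g\in p+E^\perp$, and $\hat g=G(p)$.
\end{proof}

In the next three proofs $\rho_h=\|r_h\|$, and $Q_h$ is as in Lemma \ref{lem:key}.

\begin{proof}[Proof of Proposition \ref{prop:nonconvex}]
Let $y_h=\phi'(X\hat g_h)$ and $r_h=\nabla\Lambda(\hat g_h)$. Optimality and (\ref{eq:mod}) give $r_h=Q_hX^*y_h$. The $y_h$ are bounded by (B), so (\ref{eq:prod}) gives $\prod_{h<n}\rho_h\le C^n(n!)^{-m}$. This proves the first claim.

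For the second we may assume that the algorithm does not stop, so that all $\rho_h>0$. The first claim implies $\nabla\Lambda(\hat g)=0$. Since $\Lambda$ is $C^2$ with an invertible Hessian at $\hat g$, we have $\|\hat g_h-\hat g\|\le C\rho_h$. With $\delta_h=\hat g_{h+1}-\hat g_h$,
$$y_{h+1}-y_h=w_hX\delta_h,\qquad w_h=\int_0^1\phi''(X\hat g_h+xX\delta_h)\dd x,$$
and the $w_h$ are uniformly bounded. The vectors $u_h=r_h/\rho_h$ are orthonormal, so $\|Xu_h\|_2\to0$ by compactness. From
$$\rho_{h+1}=\langle u_{h+1},X^*(y_{h+1}-y_h)\rangle\le C\|Xu_{h+1}\|_2(\rho_h+\rho_{h+1})$$
we get $\rho_{h+1}/\rho_h\to0$. Hence $\|\delta_h\|\le C\rho_h$, and by H\"older continuity $w_h$ converges uniformly to $w=\phi''(X\hat g)$ at least geometrically fast. We can thus write
$$v_h=(y_{h+1}-y_h)/\rho_h=wX(\delta_h/\rho_h)+\xi_h,\qquad\|\xi_h\|_2\le C(h+1)^{-m}.$$
Expand the volume by the triangle inequality in each argument, letting $F$ be the set of positions where $\xi_h$ is chosen. Apply (\ref{eq:horn}) with $L=wX$ in the other positions. This gives
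$$\vol(v_0,\ldots,v_{n-1})\le C^n\sum_{F\subseteq\{0,\ldots,n-1\}}\big(|F|!\,(n-|F|)!\big)^{-m}\le(2^{m+1}C)^n(n!)^{-m}.$$
Finally, $X^*v_h\in V_{h+2}$ and $\dist(X^*v_h,V_{h+1})=\rho_{h+1}/\rho_h$. By (\ref{eq:horn}),
$$\rho_n/\rho_0\le\vol(X^*v_0,\ldots,X^*v_{n-1})\le C^n(n!)^{-2m},$$
and the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:relu}]
By (\ref{eq:sub}) we have $r_h=Q_hX^*(y_h-\frac12)$, and $\|y_h-\frac12\|_2^2\le t/4$. Hence (\ref{eq:prod}) gives $\min_{h<n}\rho_h^2\le\frac t4(\mu_1\cdots\mu_n)^{1/n}$. As $\Lambda(\hat g_h)$ is non-increasing, the upper bound on $\Lambda(\hat g_n)-\Lambda(\hat g)$ follows from (\ref{eq:gap}). The lower bound is (\ref{eq:gap}) with $g=\hat g$ and $r=0$.

For the second part let $\epsilon_h=\|\hat g_h-\hat g\|$. On the bounded convex set $\mathcal S$ the last two terms of $\Lambda$ have second derivative at least $c(\sum_i(X_{\tau_i}v)^2+\|Pv\|^2)$ in the direction $v$, and by assumption this is at least $c\|v\|^2$. Thus $\Lambda$ is strongly convex on $\mathcal S$, and
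\begin{equation}\label{eq:eps}
c\,\epsilon_j^2\le\Lambda(\hat g_j)-\Lambda(\hat g)\le\rho_h^2/(4\lambda)\qquad\text{for }j\ge h .
\end{equation}
In particular, $\epsilon_h\to0$ by the first part, and we may assume that all $\rho_h>0$.

Choose $y$ with $y(s)\in\partial\phi(X_s\hat g)$ a.e.\ such that the subgradient (\ref{eq:sub}), formed with $y$ and $\hat g$, vanishes. For almost every $s$ with $y_h(s)\ne y(s)$ we have $|d+X_s\hat g|\le|X_s(\hat g_h-\hat g)|$, and so $\dist(s,T)\le C\epsilon_h$ by (\ref{eq:trans}). Let $W$ be the span of the one-sided limits of $s\mapsto\eta_s$ at the points of $T$, and let $q=\dim W$. Between the finitely many jumps of $Z$ the map $s\mapsto\eta_s$ is H\"older continuous of order $1/2$, because $|g(x)-g(x')|\le C\|g\|\,|x-x'|^{1/2}$ for $g\in H$. Hence $\dist(\eta_s,W)\le C\dist(s,T)^{1/2}$, and $\omega_h=X^*(y_h-y)$ satisfies
$$\|\omega_h\|\le C\epsilon_h,\qquad\dist(\omega_h,W)\le C\epsilon_h^{3/2}.$$
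Since $r_h=Q_h(\omega_h+2\lambda(\hat g_h-\hat g))$, it follows that $\rho_h\to0$.

Consider the $q+1$ vectors $x_j=(\omega_{j+1}-\omega_j)/\rho_j$ for $j=h,\ldots,h+q$. By (\ref{eq:eps}) they have norm at most $C$ and distance at most $C\rho_h^{1/2}$ to $W$. Their projections onto $W$ have volume zero. Replacing the vectors by their projections one at a time, we see that $\vol(x_h,\ldots,x_{h+q})\le C\rho_h^{1/2}$. On the other hand, $x_j\in V_{j+2}$ and $\dist(x_j,V_{j+1})=\rho_{j+1}/\rho_j$, so the volume is at least $\rho_{h+q+1}/\rho_h$. Thus
$$\rho_{h+q+1}\le C\rho_h^{3/2}.$$
As $\rho_h\to0$, iteration gives $\rho_n\le C\exp(-\theta^n)$ for $1<\theta<(3/2)^{1/(q+1)}$, and (\ref{eq:eps}) transfers this bound to $\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:constraint}]
The formula for $\Lambda$ defines a differentiable convex function on the open set where all $d+X_{\tau_i}g>0$. The constraint is $M(g)\le d$, where $M(g)=\sup_{\zeta\in K}\langle-\zeta,g\rangle$. The function $M$ is convex and continuous, and its subgradients at $g$ are the vectors $-\zeta$ for which the supremum is attained. The point $0$ is strictly feasible, so (\ref{eq:kkt}) is the Karush--Kuhn--Tucker condition, \cite{BC}. Taking the inner product with $g\in V$ gives
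$$\nu d=-\langle\nabla\Lambda(g),g\rangle=-\int_0^tX_sg\dd s+\sum_{i=1}^{N_t}\frac{X_{\tau_i}g}{d+X_{\tau_i}g}-2\lambda\|Pg\|^2\le td+N_t .$$
For $V=H$ the representation follows from (\ref{eq:mod}), since $X^*\phi'(Xg)=X^*1\in V_0$. If $\inf_sX_s\hat g>-d$ then $\langle\zeta,\hat g\rangle>-d$, and $\nu=0$.

By (\ref{eq:kkt}), $r_h=\nabla\Lambda(\hat g_h)-\nu_h\zeta_h$ is a subgradient at $\hat g_h$ of $\Lambda$ extended by $\infty$, and $r_h=-Q_hf_h$. As the $\nu_h$ are bounded,
$$\prod_{h<n}\rho_h\le\vol(f_0,\ldots,f_{n-1})\le C^n\vol(\zeta_0,\ldots,\zeta_{n-1}).$$
When $Z$ has finite variation, $K$ is contained in a multiple of the closed absolutely convex hull of the functions $R(x,\cdot)$. The volume is a continuous seminorm in each argument, so it suffices to bound it for $R(x_1,\cdot),\ldots,R(x_n,\cdot)$ with $x_1<\ldots<x_n$ and $n>m$.

If $g$ vanishes at $x_{j-m},\ldots,x_{j-1}$, then by Rolle's theorem each of $g,\ldots,g^{(m-1)}$ has a zero in $[x_{j-m},x_j]$, and so $|g(x_j)|\le(x_j-x_{j-m})^{m-1/2}\|g^{(m)}\|_2$. By duality, the distance from $R(x_j,\cdot)$ to the span of its $m$ predecessors is at most $C(x_j-x_{j-m})^{m-1/2}$. Since $\sum_{j>m}(x_j-x_{j-m})\le mt$, the inequality of arithmetic and geometric means bounds the volume by $C^nn^{-n(m-1/2)}$. Hence $\min_{h<n}\rho_h^2=O(n^{-(2m-1)})$, and (\ref{eq:gap}) completes the proof.
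\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $u=1+\hat g$. Since $\Lambda(\hat g)<\infty$, we have $u(\tau_i-s_0)>0$ for every event $\tau_i>s_0$. There is therefore a compact interval $J\subset(0,t-s_0)$ of positive length that avoids all the points $\tau_i-s_0$ and on which $u\ge c_0>0$. Differentiating $\nabla\Lambda(\hat g)=0$ and using (\ref{eq:ode}) we find that
$$\lambda(-1)^mu^{(2m)}+u=0\qquad\text{on }J.$$
Thus $u$ is smooth on $J$, and $|u^{(2mj)}|\ge c_0\lambda^{-j}$ there for all $j\ge0$.

We claim that, after shrinking $J$, every element of $V_h$ is a polynomial of degree at most $2m(h+1)$ on $J$, for all $h$. This holds for $h=0$. If it holds for $h$ and $1+g_h$ does not change sign on $J$, then $\phi'(g_h)$ is $0$ or $2(1+g_h)$ on $J$, and by (\ref{eq:ode}) it holds for $h+1$. By uniform convergence, $1+g_h>0$ on $J$ for all but finitely many $h$. At each of the exceptional steps $1+g_h$ is a polynomial, and we replace $J$ by a subinterval of positive length where it does not change sign. This proves the claim.

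Let $g\in V_n$ and $q=2m(n+2)$, and let $\Delta^q$ be the $q$'th difference over $q+1$ equally spaced points spanning $J$. Then $\Delta^q(1+g)=0$, while $\Delta^qu=(|J|/q)^qu^{(q)}(x)$ for some $x\in J$. Consequently
$$2^q\sup_J|\hat g-g|\ge|\Delta^qu|\ge c_0\lambda^{-(n+2)}(|J|/q)^q .$$
Since $\sup_J|\hat g-g|\le C\|\hat g-g\|$, the result follows from Stirling's formula.
\end{proof}

\end{document}
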